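# Steepest descent on self-concordant barrier functions: a step size rule with subexponential complexity, and a lower bound for rules without trial steps

Claude

*Autonomous unpublished manuscript*

## Abstract

Barrier criteria are badly conditioned, and the usual iteration bounds for steepest descent grow like a power of the condition number. We study how much of this dependence can be removed by the step size alone. Let $F$ be a self-concordant function of $n$ variables, with initial gap $\Delta$, whose Hessian has condition number at most $\kappa\ge e^e$ on the initial level set. Put

$$\Psi=\Big(1+\sqrt{(\log\log\kappa)/n}\,\Big)^n\le e^{\sqrt{n\log\log\kappa}}.$$

We give a step size rule, computed from the gradients and Hessians at the iterates, that reaches accuracy $\varepsilon$ in $\Psi^{O(1)}(\Delta+\log\log(1/\varepsilon))$ unpreconditioned gradient steps. Every step satisfies the Armijo condition. Conversely, let $n\ge2$, and let $\kappa\ge e^{n^3}$ exceed an absolute constant. Then every deterministic rule that takes positive steps, makes no trial steps and stays in the initial level set needs $\Psi^{\Omega(1)}$ steps to reach a fixed accuracy on some barrier criterion with $\Delta\le1$. The upper bound implies that a linear or convex quadratic program of bit length $L$, on a polytope with a given interior point, is solved to accuracy $2^{-L}$ by $L^{O(1)}e^{O(\sqrt{n\log L})}$ steepest descent steps on its logarithmic barrier criteria, in exact arithmetic.

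## 1. Problem Statement

Steepest descent minimizes a criterion $F$ by the iteration

$$x_{k+1}=x_k-\alpha_kg_k,\qquad g_k=\nabla F(x_k),\quad \alpha_k>0. \tag{1.1}$$

When $F=P+\mu B$ contains a barrier term $B$, its curvature is unbounded near the constraints. Chouzenoux, Moussaoui and Idier [3] showed that step sizes computed in closed form from a log-quadratic majorant still ensure the convergence of (1.1) and of many other descent methods. Their results are qualitative. We consider the corresponding quantitative question: how far can a computed step size offset the ill-conditioning created by the barrier?

In terms of the condition number $\kappa$, the main known strategies are the following.

- **Exact line search** can need a number of steps proportional to $\kappa$, even on a quadratic in two variables [1].
- **Prescribed sequences** give $\sqrt\kappa$ on quadratics [16] and about $\kappa^{0.79}$ on smooth strongly convex functions [2], in any dimension.
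- **Inverse eigenvalues** of the Hessian minimize a quadratic in $n$ steps [9]. On other functions, each step creates an error that each later step may multiply by as much as $\kappa$.
- **Nested long and short steps** come from the integration of stiff equations [5]. The closest work to ours is that of Kelner et al. [8], who treat sums of well-conditioned functions acting on fixed orthogonal subspaces. Their bound is polylogarithmic in $\kappa$ and exponential in the number of terms. A related alternation gives nearly linear local convergence under quartic growth [4].
- **On logarithmic barriers**, adaptive gradient steps give bounds polynomial in $1/\mu$ [6]. Gradient-based interior point methods with a polylogarithmic dependence on the conditioning exist, but they precondition the direction [15].

### 1.1. Assumptions

Write $H(x)=\nabla^2F(x)$ and $\|v\|_H=(v^THv)^{1/2}$.

**Assumption 1.1.** *Self-concordance.* The function $F$ is $C^3$ on an open convex set $\mathcal C\subset\mathbb R^n$, tends to $+\infty$ at the boundary of $\mathcal C$, and attains its minimum $F^*$. Its Hessian is positive definite, and $|\nabla^3F(x)[v,v,v]|\le2\|v\|_{H(x)}^3$.

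**Assumption 1.2.** *Conditioning.* A number $\kappa\ge e^e$ is given such that $H(x)$ has condition number at most $\kappa$ on $\mathcal L_0=\{x:F(x)\le F(x_0)\}$.

We use the notation

$$\Delta=F(x_0)-F^*,\qquad D=\log\log\kappa,\qquad \Psi=\big(1+\sqrt{D/n}\,\big)^n .$$

Note that $2\le\Psi\le e^{\sqrt{nD}}$.

Two standard consequences of Assumption 1.1 are needed [14, Th. 4.1.5, 4.1.6, 4.1.13]. If $r=\|y-x\|_{H(x)}\le1/10$, then $y\in\mathcal C$ and

$$(1-3r)H(x)\preceq H(y)\preceq(1+3r)H(x). \tag{1.2}$$

If the Newton decrement $\eta(x)=\|\nabla F(x)\|_{H(x)^{-1}}$ is at most $1/2$, then

$$F(x)-F^*\le\eta(x)^2. \tag{1.3}$$

### 1.2. Step size rules without trial steps

**Definition 1.** A *rule without trial steps* determines $\alpha_k>0$ deterministically from $n$, $\kappa$, the points $x_0,\dots,x_k$ and the germs of $F$ at these points. It must keep the iterates in $\mathcal L_0$ whenever Assumptions 1.1 and 1.2 hold.

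Such a rule may use derivatives of every order at all past iterates, with unlimited computation. It may not evaluate $F$ further along the search line before choosing the step.

We prove that the best such rule has worst-case complexity $\Psi^{\Theta(1)}$, for $\Delta\le1$ and accuracy $1/20$. The upper bound (Theorem 3.1) holds for all $n$ and $\kappa$ and requires no structure beyond the two assumptions. The lower bound (Theorem 4.1) holds for $n\ge2$ and $\kappa\ge\max(\kappa_0,e^{n^3})$, where $\kappa_0$ is an absolute constant. Table 1 displays the resulting orders.

| Range, with $n\ge2$ and $\kappa\ge\max(\kappa_0,e^{n^3})$ | Optimal number of steps |
|---|---|
| $\log\log\kappa\le n$ | $\exp\Theta\big(\sqrt{n\log\log\kappa}\,\big)$ |
| $\log\log\kappa\ge n$ | $\big(2n^{-1}\log\log\kappa\big)^{\Theta(n)}$ |

Table 1: Complexity of steepest descent without trial steps.

The proposed rule computes eigenvalues of Hessians, and our constants are large. The results describe what the iteration (1.1) can achieve in exact arithmetic. They do not provide a practical competitor to Newton's method.

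Section 2 describes the rule and Section 3 analyses it. Section 4 proves the lower bound. Section 5 treats the logarithmic barrier of a polytope.

## 2. Proposed step size strategy

A long step is possible only when the gradient is almost free of components with large eigenvalues. The step $1/\lambda$ removes the component with eigenvalue $\lambda$, but it creates second-order errors in all the others. Removing all these errors recursively would cost about $2^n$ steps.

We save in two ways. Errors at nearby eigenvalues grow slowly, so their removal can be postponed. Errors at much larger eigenvalues are passed to a recursive call whose steps are much shorter, and hence more accurate. The number of accurate digits grows geometrically along the recursion, which limits its depth to $O(D)$.

### 2.1. Ordering the eigenvalues

Reordering steps for stability goes back to work on Chebyshev iterations [10]. We need an ordering with repetitions. Put $T(s)=\min(2^s,e^{3\sqrt s})$.

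**Lemma 2.1.** *Let $S$ be a set of $s$ positive numbers with $\max S/\min S\le Q$, where $Q>1$. There is a sequence of at most $T(s)$ elements of $S$ such that, for every $\lambda\in S$:*

1. *$\lambda$ occurs, and its first occurrence precedes all smaller terms;*
2. *$\big|\prod_t(1-\lambda/\xi_t)\big|\le Q^2$ for every block $(\xi_t)$ of consecutive terms.*

*Proof.* Insert the elements of $S$ in increasing order. To insert $\lambda$, put one copy at the beginning and scan the existing sequence. Put another copy whenever the product of the ratios $\lambda/\xi_t$ since the last copy reaches or exceeds $Q$.

The first property is clear. If a block contains $\lambda$, its product is zero. Otherwise the product has modulus at most $\prod_t\max(1,\lambda/\xi_t)\le Q^2$. Later insertions of larger elements preserve this bound.

The number $N_\lambda$ of copies of $\lambda$ satisfies

$$N_\lambda\le1+\sum_{\xi\in S,\ \xi<\lambda}N_\xi\,\frac{\log(\lambda/\xi)}{\log Q}.$$

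Expand this recurrence as a sum over chains $\lambda=\xi_0>\dots>\xi_k$ in $S$. The $k$ factors of a chain have sum at most 1, so their product is at most $k^{-k}\le1/k!$. The total length is therefore at most $\sum_{k\ge0}\binom s{k+1}/k!$. This sum is at most $2^s$, and it is also at most $s\sum_k s^k/(k!)^2\le se^{2\sqrt s}\le e^{3\sqrt s}$. □

For $S=\emptyset$ we use the empty sequence.

### 2.2. Filtering the gradient

Let $H$ be positive definite. We write $\Pi_{\ge\Lambda}$, $\Pi_{<\Lambda}$, and so on, for its spectral projectors. For $\Lambda>0$, define a norm on gradients by

$$\rho(H,\Lambda,g)=\|(H+\Lambda I)^{-1}g\|_H .$$

Diagonalizing $H$ gives

$$\rho(H,\Lambda,g)\le\min\big(\|g\|_{H^{-1}},\ \|g\|_H/\Lambda\big),\qquad \|\Pi_{<\Lambda'}g\|_H\le(\Lambda+\Lambda')\,\rho(H,\Lambda,g). \tag{2.1}$$

A proposed step $\alpha$ is taken only if

$$\alpha\|g\|_H^2\le\tfrac32\|g\|^2. \tag{2.2}$$

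This test needs no new evaluation of $F$. In the algorithms, $x$ is the current iterate and $g$ is its gradient.

**Algorithm 1.** FILTER$(\Lambda,\sigma)$

1. Set $H=H(x)$. This matrix stays fixed during the call, and inner calls have their own matrices. If $\lambda_{\max}(H)<\Lambda$, return.
2. Set $R=\sigma^{-1/20}$, $\sigma'=8\sigma/R$ and $\Lambda_q=\Lambda R^q$. Let $\mathcal Q$ consist of $0$ and of all $q\ge1$ such that $H$ has an eigenvalue in $[\Lambda_{q-1},\Lambda_q)$.
3. For $q\in\mathcal Q$ in decreasing order, perform *stage $q$* as follows. Let $S_q$ be the set of eigenvalues of $H$ in $[\max(\Lambda,\Lambda_{q-1}),\,2\Lambda_{q+1})$. For each successive term $\lambda$ of the sequence given by Lemma 2.1 for $S_q$ and $Q=2R^2$:
   - call FILTER$(\Lambda_{q+1},\sigma')$;
   - if $\alpha=1/\lambda$ satisfies (2.2), replace $x$ by $x-\alpha g$; otherwise abandon stage $q$.
4. If stage 0 was not abandoned, end it with one more call to FILTER$(\Lambda_1,\sigma')$.

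### 2.3. Optimization algorithm

Set

$$h_0=1+\lceil26D\rceil,\qquad M=\big(1+\sqrt{h_0/n}\,\big)^{9n},\qquad \sigma_0=(10^6M)^{-20}. \tag{2.3}$$

**Algorithm 2.** Steepest descent with filtered steps

While $g\ne0$, repeat the following *cycle*.

1. Set $H=H(x)$ and $\sigma=\min\{\sigma_0,\ \rho(H,\lambda_{\min}(H),g)\}$.
2. Find $\Lambda\ge\lambda_{\min}(H)$ such that $\rho(H,\Lambda,g)=\sigma$.
3. Call FILTER$(\Lambda,\sigma)$.
4. If $\alpha=1/\Lambda$ satisfies (2.2), replace $x$ by $x-\alpha g$.

Step 2 is possible because $\rho$ decreases continuously to zero as $\Lambda$ grows. Every change of $x$ has the form (1.1), and derivatives are evaluated only at iterates.

## 3. Convergence analysis

### 3.1. Preliminary lemmas

The first lemma transfers estimates between a call and its inner calls. Its second part is a relative $\sin\theta$ inequality of the kind studied in [11].

**Lemma 3.1.** *Change of Hessian. Suppose that $(1-\delta)H\preceq H'\preceq(1+\delta)H$ with $\delta\le1/10$, and let $\Pi'$ denote the spectral projectors of $H'$. Then*

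$$\rho(H',\Lambda,g)\le\tfrac32\rho(H,\Lambda,g), \tag{3.1}$$

$$\|\Pi_{\ge2\Lambda}g\|_H\le2\|\Pi'_{\ge\Lambda}g\|_{H'}+3\delta\|g\|_H. \tag{3.2}$$

*Proof.* The matrix $E=H^{-1/2}(H-H')H'^{-1/2}$ has norm at most $\delta/\sqrt{1-\delta}$.

Let $v=(H+\Lambda I)^{-1}g$ and $v'=(H'+\Lambda I)^{-1}g$. Then $v'-v=(H'+\Lambda I)^{-1}(H-H')v$. Hence $\|v'\|_{H'}\le(\sqrt{1+\delta}+\|E\|)\|v\|_H$, which gives (3.1).

Let $X=H^{1/2}\Pi_{\ge2\Lambda}\Pi'_{<\Lambda}H'^{-1/2}$. Expanding $E$ gives

$$X=\Pi_{\ge2\Lambda}E\,\Pi'_{<\Lambda}+(H^{-1}\Pi_{\ge2\Lambda})\,X\,(\Pi'_{<\Lambda}H').$$

The last term has norm at most $\|X\|/2$, so $\|X\|\le2\|E\|$. Thus

$$\|\Pi_{\ge2\Lambda}\Pi'_{<\Lambda}g\|_H\le2\|E\|\,\|g\|_{H'}\le3\delta\|g\|_H.$$

Moreover $\|\Pi_{\ge2\Lambda}\Pi'_{\ge\Lambda}g\|_H\le\|\Pi'_{\ge\Lambda}g\|_H\le2\|\Pi'_{\ge\Lambda}g\|_{H'}$. Adding the two bounds gives (3.2). □

**Lemma 3.2.** *Armijo condition. Suppose that (2.2) holds, and that the segment $[x,x-\alpha g]$ lies in $\mathcal C$ with $H(y)\preceq\frac{16}{15}H$ at each of its points $y$. Then*

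$$F(x-\alpha g)\le F(x)-\tfrac15\alpha\|g\|^2,\qquad \|\alpha g\|_{H(x)}^2\le2\alpha\|g\|^2. \tag{3.3}$$

*If (2.2) fails, then*

$$\|g\|_H\le\sqrt3\,\|\Pi_{>1/\alpha}g\|_H. \tag{3.4}$$

*Proof.* In the first case, $\|\alpha g\|^2_{H(y)}\le\frac85\alpha\|g\|^2$ on the segment, and Taylor's formula gives (3.3). In the second case, $\|\Pi_{\le1/\alpha}g\|_H^2\le\|g\|^2/\alpha\le\frac23\|g\|_H^2$, which gives (3.4). □

**Lemma 3.3.** *There is $\beta>0$ such that the number*

$$A=1+\Big(1+\frac1{1-e^{-\beta}}\Big)\max_{s\ge1}T(s)e^{-\beta s}$$

*satisfies $A^{h_0}e^{2\beta n}\le M$.*

*Proof.* If $h_0\le n$, take $\beta=\sqrt{h_0/n}$. Since $3\sqrt s-\beta s\le9/(4\beta)$, we have $A\le1+(3/\beta)e^{9/(4\beta)}\le e^{4/\beta}$. Therefore $A^{h_0}e^{2\beta n}\le e^{6\sqrt{nh_0}}$. This is at most $M$, because $\log(1+t)\ge t\log2$ on $[0,1]$.

If $h_0>n$, take $\beta=1+\log(h_0/n)$. The bound $T(s)\le2^s$ gives $A\le1+6e^{-\beta}$. Therefore $A^{h_0}e^{2\beta n}\le e^{5n}(h_0/n)^{2n}$. This is at most $M$, because $1+t\ge2\sqrt t$. □

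### 3.2. Properties of the step size series

The *height* of a call to FILTER is 0 if $\lambda_{\max}(H)<\Lambda$. Otherwise it is the least integer $h\ge1$ such that

$$2\lambda_{\max}(H)<\Lambda R^{\,1.04^{h-1}}.$$

A call is *regular* if its height is at most $h_0$ and its initial gradient satisfies $\rho(H,\Lambda,g)\le\sigma\le\sigma_0$. In particular, $R\ge10^6M$ in a regular call.

**Property 3.1.** *Consider a regular call, and count the steps of its inner calls among its steps.*

1. *It takes at most $M-1$ steps.*
2. *Each step satisfies $\alpha\le1/\Lambda$, $\|\alpha g\|_H\le4\sigma R$ and (3.3).*
3. *The final gradient satisfies $\|g\|_H\le4\Lambda\sigma$ and $\|\Pi_{\ge\Lambda}g\|_H\le\Lambda\sigma^{3/2}$.*

*Proof.* Let $\nu(t)$ be the number of eigenvalues of $H$ that are at least $t$, with multiplicity. Define the *weight* of the call by $W=\nu(\Lambda)+\nu(4\Lambda)\le2n$. By induction on the height $h$, we prove assertions 2 and 3 together with the following bound on the number $N$ of steps:

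$$N+1\le A^he^{\beta W}. \tag{3.5}$$

By Lemma 3.3, this bound implies assertion 1.

If $h=0$, no step is taken, and assertion 3 follows from (2.1). Let $h\ge1$ and put $\delta=\sigma R^2=R^{-18}$. We follow the execution and maintain two facts.

- (a) Every inner call is regular, and its matrix satisfies $(1-\delta)H\preceq H'\preceq(1+\delta)H$.
- (b) Every step has $H$-length at most $4\sigma R$.

We first derive estimates that are valid as long as (a) and (b) have held. We then use them to verify (a) and (b) for the next operation.

◦ *Number of steps.* An inner call of stage $q$ has parameter $R'=R(R/8)^{1/20}\ge R^{1.04}$. Moreover,

$$\frac{\lambda_{\max}(H')}{\Lambda_{q+1}}\le\frac{2\lambda_{\max}(H)}{R\Lambda}.$$

Its height is therefore at most $h-1$. Since $H'\preceq2H$, its weight satisfies

$$W'\le\nu(\Lambda_{q+1}/2)+\nu(2\Lambda_{q+1})\le\nu(4\Lambda)+\nu(2\Lambda_{q+1})=W-s_q-t_q .$$

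Here $s_q$ counts the eigenvalues in $S_q$ and $t_q$ counts those in $[\Lambda,\Lambda_{q-1})$, with multiplicity. By the definition of $\mathcal Q$, the integers $t_q$ for $q\in\mathcal Q\setminus\{0\}$ are distinct.

Each term processed in stage $q$ costs one inner call and at most one further step. The induction hypothesis gives

$$N+1\le A^{h-1}e^{\beta W}\Big(1+\sum_{q\in\mathcal Q,\ s_q\ge1}T(s_q)e^{-\beta(s_q+t_q)}\Big)\le A^he^{\beta W},$$

where the first term in the bracket accounts for the last call. This is (3.5).

◦ *Accumulated error.* The total $H$-length of the steps is at most $4M\sigma R\le\delta/4$. By (1.2), the path lies in $\mathcal C$, and all Hessians along it lie between $(1-\delta)H$ and $(1+\delta)H$. This gives the matrix inequality in (a). It also shows that the steps transform the gradient according to

$$g_{k+1}=(I-\alpha_kH)g_k+e_k,\qquad \sum_k\|e_k\|_{H^{-1}}\le\delta^2/4. \tag{3.6}$$

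◦ *Start of a stage.* We claim that stage $q$ starts with

$$\|\Pi_{\ge\Lambda_q}g\|_{H^{-1}}\le\sigma/R. \tag{3.7}$$

For the first stage the projector is zero. For the others, the claim is proved at the end of the argument.

Fix a stage $q$ that satisfies (3.7), and write

$$g^{\rm near}=\Pi_{<2\Lambda_{q+1}}g,\qquad g^{\rm far}=g-g^{\rm near},\qquad \omega=\Lambda_q\sigma^{3/2}.$$

All steps of earlier stages satisfy $\alpha\le1/\Lambda_q$. By (2.1) and (3.6), the stage thus starts with

$$\|\Pi_{<\Lambda_q}g\|_H\le2\Lambda_q\sigma+\Lambda_q\delta^2/4.$$

By (3.7), the rest of $g^{\rm near}$ has $H$-norm at most $2\Lambda_q\sigma$. These two parts are $H$-orthogonal, so initially $\|g^{\rm near}\|_H\le3\Lambda_q\sigma$.

◦ *The near part.* Consider the factors $1-\alpha_k\lambda$ in (3.6), for an eigenvalue $\lambda<2\Lambda_{q+1}$. The steps of inner calls give factors of modulus at most 1. If $\lambda\notin S_q$, so do the stage's own steps. If $\lambda\in S_q$, Lemma 2.1 shows that the initial component does not grow before the step $1/\lambda$ annihilates it, and that each error is multiplied by at most $4R^4$.

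Throughout the stage we therefore have

$$g^{\rm near}=v+e,\qquad \|v\|_H\le3\Lambda_q\sigma,\qquad \|e\|_{H^{-1}}\le R^4\delta^2=\sigma^2R^8, \tag{3.8}$$

where $v$ has no component on the eigenvalues already used in the stage. Since $\sigma^{1/2}=R^{-10}$, it follows that

$$\|e\|_H\le2\omega/R\le\omega/10,\qquad \|g^{\rm near}\|_H\le3.1\,\Lambda_q\sigma. \tag{3.9}$$

◦ *An inner call.* We also maintain that, before each inner call of the stage,

$$\|g^{\rm far}\|_{H^{-1}}\le\sigma/R. \tag{3.10}$$

For the first call this follows from (3.7). By (2.1), (3.9) and (3.10), we have $\rho(H,\Lambda_{q+1},g)\le4.1\,\sigma/R$. By (3.1), $\rho(H',\Lambda_{q+1},g)\le\sigma'\le\sigma_0$. The call is therefore regular, which proves (a).

By induction, its steps satisfy $\alpha\le1/\Lambda_{q+1}$ and (3.3). Their $H$-length is at most $8\sigma'R'=8R'^{-19}\le4\sigma R$, which proves (b) for them. On return,

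$$\|\Pi'_{\ge\Lambda_{q+1}}g\|_{H'}\le\Lambda_{q+1}\sigma'^{3/2}=8^{3/2}R^{-1/2}\omega\le\omega/40 .$$

Inequalities (3.2) and (3.9) now give

$$\|g^{\rm far}\|_H\le\omega/20+3\delta\big(3.1\,\Lambda_q\sigma+\|g^{\rm far}\|_H\big).$$

Since $\delta\Lambda_q\sigma=\omega R^{-8}$, after each inner call we have

$$\|g^{\rm far}\|_H\le\omega/10,\qquad \|g\|_H\le4\Lambda_q\sigma. \tag{3.11}$$

◦ *A step of the stage.* The proposed step $\alpha=1/\lambda$ is at most $\min(1/\Lambda,R/\Lambda_q)$.

Suppose that it is taken. Then (3.11) proves (b), and Lemma 3.2 gives (3.3). On the far eigenvalues $\xi$ we have $|1-\alpha\xi|\le\alpha\xi$. After the step, therefore,

$$\|g^{\rm far}\|_{H^{-1}}\le\alpha\omega/10+\delta^2/4\le\sigma R^{-9}. \tag{3.12}$$

This restores (3.10).

Suppose that it is refused. All elements of $S_q$ larger than $\lambda$ have already been used. By (3.8), (3.9) and (3.11), we have $\|\Pi_{>\lambda}g\|_H\le\omega/5$. By (3.4), the stage is abandoned with

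$$\|g\|_H\le\omega. \tag{3.13}$$

◦ *End of a stage.* Let $q\ge1$. If the stage is completed, (3.8) and (3.12) give

$$\|\Pi_{\ge\Lambda_{q-1}}g\|_{H^{-1}}\le\sigma^2R^8+\sigma R^{-9}\le\sigma/R.$$

If it is abandoned, (3.13) bounds the same quantity by $\omega/\Lambda_{q-1}=\sigma R^{-9}$. If $q'$ is the next stage, then $H$ has no eigenvalue in $[\Lambda_{q'},\Lambda_{q-1})$. Hence (3.7) holds for $q'$.

Let $q=0$. If the stage is abandoned, assertion 3 follows from (3.13). Otherwise it follows from (3.8), (3.9) and (3.11), applied after the last inner call. □

### 3.3. Number of iterations

**Theorem 3.1.** *There is an absolute constant $C$ such that the following holds under Assumptions 1.1 and 1.2. Algorithm 2 is a rule without trial steps, and each of its steps satisfies the Armijo condition with constant $1/5$. For $0<\varepsilon\le1/20$, it reaches $F(x_k)-F^*\le\varepsilon$ within*

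$$\Psi^C\big(\Delta+\log\log(1/\varepsilon)\big)$$

*steps.*

*Proof.* Consider a cycle that starts in $\mathcal L_0$. Its call is regular, because $1.04^{h_0-1}\ge\log\kappa$ and

$$2\lambda_{\max}(H)/\Lambda\le2\kappa<R^{\log\kappa}.$$

Let $\bar g$ be the gradient at the end of the call. The last step of the cycle, if taken, has $H$-length $\|\bar g\|_H/\Lambda\le4\sigma$. The cycle thus consists of at most $M$ steps, whose total $H$-length $\ell$ is at most $4M\sigma R$. As above, all Hessians along it lie between $(1-\delta)H$ and $(1+\delta)H$. Hence every step satisfies (3.3), and the iterates stay in $\mathcal L_0$.

We next bound the decrease during the cycle. Let $\ell'$ be the total $H$-length of the steps of the call. The call changes the gradient by at most $(1+\delta)\ell'$ in the norm $\|\cdot\|_{H^{-1}}$. By (2.1),

$$\sigma\le(1+\delta)\ell'+\|\bar g\|_H/\Lambda.$$

If the last step is taken, the second term equals $\ell-\ell'$. Otherwise it is at most $\sqrt3\,\sigma^{3/2}$, by (3.4) and Property 3.1. In both cases $\ell\ge\sigma/2$.

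By (3.3), the squared $H$-length of a step is at most 15 times the decrease it produces. The Cauchy–Schwarz inequality then shows that the cycle decreases $F$ by at least $\sigma^2/(60M)$. There are consequently at most $60M\Delta/\sigma_0^2$ cycles with $\sigma=\sigma_0$.

If $\sigma<\sigma_0$, then $\Lambda=\lambda_{\min}(H)$. Property 3.1 gives

$$\|\bar g\|_{H^{-1}}\le\|\bar g\|_H/\Lambda\le\sigma^{3/2}.$$

Allowing for the last step and the change of Hessian, the cycle ends with $\eta(x)\le3\sigma^{3/2}\le\sigma^{5/4}$. By (2.1), the next value of $\sigma$ is at most $\sigma^{5/4}$. By (1.3), $O(\log\log(1/\varepsilon))$ such cycles suffice.

Finally, $h_0\le28D$, so Bernoulli's inequality gives $M\le\Psi^{54}$. Since $\Psi\ge2$, the factor $\sigma_0^{-2}$ and all absolute constants are also bounded by fixed powers of $\Psi$. □

## 4. A lower bound for rules without trial steps

**Theorem 4.1.** *There are absolute constants $c>0$ and $\kappa_0$ with the following property. Let $n\ge2$ and $\kappa\ge\max(\kappa_0,e^{n^3})$. For every rule without trial steps, there are $F$ and $x_0$, satisfying Assumptions 1.1 and 1.2 with $\Delta\le1$, on which the rule needs at least $\Psi^c$ steps to reach accuracy $1/20$.*

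*Moreover $F=P+B$, where $B$ is the logarithmic barrier of a box depending only on $n$ and $\kappa$, and $P$ is smooth and strongly convex on the box.*

We construct $F$ during the run, by the resisting oracle method [13]. The first case below is related to the polynomial approximation lower bound of [12], which also exploits small uncertainties around widely spread eigenvalues. Throughout this section, $\kappa_0$ is taken sufficiently large.

### 4.1. Construction of the criterion

Put $D'=D$ if $D\ge32n$, and $D'=\min(D,n)$ otherwise. For $0\le i\le n$, set

$$\theta=\frac{D'}{4n},\qquad \ell_i=e^{2D'/3+i\theta},\qquad \lambda_i=e^{\ell_i}.$$

Use coordinates $z=(\tau,u_1,\dots,u_{n-1})\in(-1,1)^n$, related to $x$ by

$$x=\big(\tau,\ u_1/\sqrt{\lambda_1},\ \dots,\ u_{n-1}/\sqrt{\lambda_{n-1}}\big).$$

With $\psi(s)=s^2/2-\log(1-s^2)$, let

$$F(x)=G(z)=\psi(\tau)+\sum_i\psi(u_i)+V(z),\qquad V(z)=\sum_i\big[\phi_i(\tau)u_i+v_i(u_i)\big].$$

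The functions $\phi_i$ and $v_i$ will be smooth, with

$$|\phi_i^{(j)}|,\ |v_i^{(j)}|\le\frac1{1000n},\qquad 0\le j\le3. \tag{4.1}$$

Then $|V|\le0.002$, and the second and third derivatives of $V$ along unit directions are at most $0.005$ in modulus. Thus $P=\|z\|^2/2+V$ is strongly convex and satisfies the differential inequality of Assumption 1.1. Adding the barrier of the box gives Assumption 1.1.

Start from $\tau_0=1/2$ and $u_{i,0}=1/(3n)$. Then $G(z_0)\le1/2$, so $\Delta\le1$. Since $\psi(0.6)>0.62$, the level set lies in $[-0.6,0.6]^n$. On this cube we have $2I\preceq\nabla^2G\preceq9I$ and $|\partial_{u_i}G|\le3$. The condition number of $\nabla^2F$ is therefore at most

$$4.5\,\lambda_{n-1}\le4.5\exp\big((\log\kappa)^{11/12}\big)\le\kappa,$$

and Assumption 1.2 holds.

Write $w_{i,k}=\partial_{u_i}G(z_k)$. The iteration (1.1) reads

$$\tau_{k+1}=\tau_k-d_k,\qquad u_{i,k+1}=u_{i,k}-\alpha_k\lambda_iw_{i,k},$$

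where $\alpha_k/2\le d_k\le2\alpha_k$ as long as $\tau_k\in[1/4,1/2]$.

The gap exceeds $1/20$ whenever $\tau\ge1/4$. It therefore suffices to bound from below the first index $K$ such that $\tau_K<1/4$. We run the construction until this index, or until a horizon $K_{\max}$ specified below. If the horizon comes first, the theorem holds. Otherwise,

$$\text{some step satisfies }\ \alpha_k\ge1/(8K_{\max}). \tag{4.2}$$

Initially $\phi_i=v_i=0$. Fix a smooth function $\chi$ equal to 0 on $(-\infty,1/4]$ and to 1 on $[3/4,\infty)$. Once $\alpha_k$ has been chosen, we may add to $\phi_i$ a *transition*

$$b\,\chi\big((\tau_k-\tau)/d_k\big),\qquad |b|\le\gamma d_k^3, \tag{4.3}$$

where $\gamma=c_0/n$. This leaves the germs at $z_0,\dots,z_k$ unchanged and adds $b$ to $w_{i,k+1}$. The transitions vary on disjoint intervals, and $\sum_kd_k<3/2$. Hence (4.1) holds for $\phi_i$ if the absolute constant $c_0$ is small enough.

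### 4.2. The case $D<32n$

Here $n$ is large, since $\kappa\ge\kappa_0$, and $3\log n\le D'\le n$. Thus

$$\theta\le1/4,\qquad \ell_0\ge n^2,\qquad \ell_{i+1}-\ell_i\ge n.$$

Take $K_{\max}=\lfloor e^n\rfloor$ and keep $v_i=0$. At every step, use (4.3) with $|b|=\gamma d_k^3$. By the mean value theorem, its sign can be chosen so that

$$|w_{i,k+1}|=|1-s\alpha_k\lambda_i|\,|w_{i,k}|+\gamma d_k^3\qquad\text{for some }s\in[2,9].$$

The increment of $\log|w_{i,k}|$ is then bounded below as follows.

- If $\alpha_k\ge1/\lambda_i$, it is at least $\log(\alpha_k\lambda_i)\ge0$.
- If $1/\lambda_{i+1}\le\alpha_k<1/\lambda_i$, it is at least $-3\ell_{i+1}-\log(24/\gamma)\ge-5\ell_i$. Let $N_i$ be the number of these steps.
- If $\alpha_k<1/\lambda_{i+1}$, it is at least $\log(1-9e^{-n})$. Together, these steps contribute at least $-18$.

The total increment is at most $\log(3n)$, since $|w_{i,0}|\ge1/n$. The step in (4.2) is counted in none of the $N_j$, and it contributes at least $\ell_i-n-3$. Consequently,

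$$\log(3n)\ge\ell_i-n-21+\sum_{1\le j<i}N_j(\ell_i-\ell_{j+1})-5\ell_iN_i .$$

Since $\ell_i\ge n^2$, we obtain, for $1\le i\le n-1$,

$$N_i>\frac15\sum_{1\le j<i}N_j\big(1-e^{-\theta(i-j-1)}\big). \tag{4.4}$$

In particular $N_i\ge1$.

Let $p=\lceil10/\sqrt\theta\,\rceil\ge20$. For $i>2p$, the coefficients in (4.4) of the $p$ indices $i-2p\le j<i-p$ have sum at least $p\min(\theta p,1)/10\ge2$. By induction, $N_i\ge2^l$ whenever $i\ge1+2pl$. Therefore

$$K\ge2^{\lfloor(n-2)/(2p)\rfloor}\ge e^{c_1\sqrt{nD'}}$$

for an absolute constant $c_1>0$. Since $D'\ge D/32$, the theorem follows in this case.

### 4.3. The case $D\ge32n$

Now $\theta\ge8$. Take $K_{\max}=\lceil\theta^n\rceil\le e^{D/4}+1$. Since $\lambda_0=\exp(e^{2D/3})$ and $D$ is large,

$$\lambda_0\ge1000\,(K_{\max}+1)^2/\gamma. \tag{4.5}$$

Call a step *$i$-long* if $\alpha_k\ge\lambda_i^{-2}$, and let $L_i$ be the number of such steps. By (4.2), $L_0\ge1$.

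Fix $1\le i\le n-1$. Let $\zeta$ be the current zero of the map $u_i\mapsto\partial_{u_i}G$ at $\tau=\tau_k$. This map has slope between 2 and 9 on $[-0.6,0.6]$. We maintain a number $r\le\lambda_{i-1}^{-7}$ such that $u_{i,0},\dots,u_{i,k}$ are all at distance at least $r$ from $\zeta$. Initially $\zeta=0$ and $r=\lambda_{i-1}^{-7}$.

We use the following observation: a closed interval of length $l$ contains a point at distance at least $l/(2K_{\max}+2)$ from any $K_{\max}+1$ given points. There are three kinds of steps.

◦ *The step is $(i-1)$-long.* As $b$ varies in (4.3), the new zero sweeps an interval of length at least $\gamma\lambda_{i-1}^{-6}/72$. By the observation and (4.5), we can choose $b$ so as to reset $r$ to $\lambda_{i-1}^{-7}$.

◦ *The step is $i$-long but not $(i-1)$-long.* Fix a smooth function $\chi_1$ supported in $[-1/2,1/2]$, with $\chi_1(s)=s$ on $[-1/4,1/4]$. Add to $v_i$ the function

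$$b\,r^3\chi_1\big((u_i-\zeta)/r\big),\qquad 0\le b\le\gamma/K_{\max}.$$

This preserves the earlier germs. There are at most $K_{\max}$ such additions, so (4.1) holds for $v_i$ if $c_0$ is small enough. As $b$ varies, the zero sweeps an interval of length at least $\gamma r^2/(9K_{\max})$. By the observation and (4.5), we can choose $b$ so as to replace $r$ by $r^3$.

◦ *The step is not $i$-long.* We change neither $\phi_i$ nor $v_i$. The coordinate $u_i$ moves by at most $9|u_i-\zeta|/\lambda_i$, so we replace $r$ by $(1-9/\lambda_i)r$. The product of all these factors is at least $1/2$.

Consider now an $(i-1)$-long step. Its feasibility requires $\alpha_k\lambda_i|w_{i,k}|<2$, while $|w_{i,k}|\ge2r$. Hence $r<\lambda_{i-1}^2/\lambda_i$ just before the step.

Suppose that $p$ steps of the second kind have occurred since the last reset, or since the start. Because $(r/2)^3\ge r^4$, we have $r\ge\frac12\lambda_{i-1}^{-7\cdot4^p}$. Comparing the two bounds gives

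$$e^\theta=\ell_i/\ell_{i-1}\le10\cdot4^p,$$

and so $p\ge\theta/2$.

It follows that $L_i\ge(\theta/2)L_{i-1}$ for each $i$. Therefore

$$K\ge\Big(\frac D{8n}\Big)^{n-1}\ge\Psi^{1/4},$$

where we used $1+\sqrt{D/n}\le(D/8n)^2$ and $n\ge2$. This completes the proof of Theorem 4.1. □

## 5. The logarithmic barrier case

Let $P$ be linear or convex quadratic, and let $\mathcal C=\{x:a_i^Tx+b_i>0,\ 1\le i\le m\}$ be bounded. Consider the criteria

$$P(x)+\mu B(x),\qquad B(x)=-\sum_{i=1}^m\log(a_i^Tx+b_i). \tag{5.1}$$

Suppose that the data and a point $x_0\in\mathcal C$ are rational, with total bit length $L$. Let $P^*$ be the minimum of $P$ on the closure of $\mathcal C$.

**Theorem 5.1.** *In exact arithmetic, the barrier method that repeatedly halves $\mu$ and uses Algorithm 2 for its inner iterations finds $x\in\mathcal C$ with $P(x)-P^*\le2^{-L}$ within*

$$mL^2\,e^{O(\sqrt{n\log L})}$$

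*steepest descent steps on the criteria (5.1).*

*Proof.* By Cramer's rule, $|P|$ and all the slacks $a_i^Tx+b_i$ are at most $2^{O(L)}$ on $\mathcal C$. The slacks at $x_0$ and the least eigenvalue of $\sum_ia_ia_i^T$ are at least $2^{-O(L)}$.

Choose $\mu_0=2^{O(L)}$ with $\mu_0\ge\max(1,P(x_0)-P^*)$. For $0\le j\le J$, where $J=O(L)$, put

$$\mu_j=2^{-j}\mu_0,\qquad F_j=(P-P^*)/\mu_j+B-\min B .$$

These functions satisfy Assumption 1.1, and they have the same steepest descent directions as (5.1). Moreover $0\le F_{j+1}\le2F_j$ and $F_0(x_0)=O(mL)$.

Let $x^*$ minimize $P$ on the closure of $\mathcal C$. Evaluating $F_j$ at $(1-2^{-j})x^*+2^{-j}x_0$ gives

$$\min F_j\le1+B(x_0)-\min B+mj\log2=O(mL).$$

Minimize $F_0,\dots,F_J$ in turn to accuracy $1/20$, starting each minimization from the previous output. Every initial value is then $O(mL)$, and so is every initial gap.

On the corresponding level sets, $B\le O(mL)$, so all slacks lie between $2^{-O(mL)}$ and $2^{O(L)}$. Assumption 1.2 therefore holds with $\log\kappa=O(mL)$, which gives $D=O(\log L)$. By Theorem 3.1, each minimization takes at most $mL\,e^{O(\sqrt{n\log L})}$ steps.

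The last output satisfies $P-P^*\le\mu_JF_J=O(\mu_JmL)$. This is at most $2^{-L}$ for a suitable $J=O(L)$. □

**Remark 1.** When $L$ is polynomial in $n$, the bound is $e^{O(\sqrt{n\log n})}$. This is the order of the classical subexponential bound for randomized simplex rules [7]. Here the method is deterministic, but the bound depends on the bit length.

## 6. Conclusion

On self-concordant criteria, the step size alone removes almost all of the dependence of steepest descent on the condition number. In fixed dimension the cost is polynomial in $\log\log\kappa$, and in general the factor multiplying $\Delta+\log\log(1/\varepsilon)$ is at most $e^{O(\sqrt{n\log\log\kappa})}$. For $n\ge2$ and $\kappa\ge\max(\kappa_0,e^{n^3})$, no deterministic rule without trial steps that stays in the initial level set can improve the logarithm of our bound $\Psi^{C}$ by more than a constant factor.

The lower bound does not cover line searches with trial steps, such as the majorize-minimize search of [3] with several subiterations. Its hard instances also have a nonquadratic term $P$. It remains open whether some choice of step sizes makes steepest descent polynomial on the barrier criteria of all linear programs.
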